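# THE BLACK-BOX COMPLEXITY OF NEWTON-TYPE PATH-FOLLOWING METHODS FOR CONSTRAINED QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are derived for the number of linear systems needed to minimize a convex quadratic functional under a pointwise bound. They hold for every deterministic method that accesses the Hessian only through such systems, whatever its rules for active sets, penalty parameters, barrier weights, and step sizes. For $n$ unknowns and condition number $\kappa$, the worst-case number of systems needed for a fixed small accuracy is of order $\min(\sqrt n,\sqrt\kappa)$, up to a logarithmic factor in the upper bound. A square-root lower bound for linear programming follows in the same model. In $L^2(\Omega)$, the best convergence factor per system that holds uniformly over all Hessians with condition number $\kappa$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For monotone Newton systems solved with an arbitrarily small backward error, this last bound extends to randomized and parallel methods.

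**Key words.** path-following methods, semismooth Newton methods, interior-point methods, Moreau–Yosida regularization, oracle complexity

**AMS subject classifications.** 49M15, 65K05, 68Q17, 90C20, 90C51

## 1. Introduction

The cost of a Newton-type method for an inequality constrained problem is commonly measured by the number of linear systems it solves. Here we determine how small this number can be made in the worst case. To describe the question, consider

$$\min \mathcal J(y)\ \text{ over } y\in X\quad\text{s.t. } Gy\le\psi, \tag{1}$$

with a convex quadratic functional $\mathcal J$, a Hilbert space $X$, and a bounded linear operator $G:X\to L^2(\Omega)$. Hintermüller and Kunisch [8, 9] approach (1) along the path $\gamma\mapsto(y_\gamma,\lambda_\gamma)$ defined by

$$\mathcal J'(y)+G^*\lambda=0,\qquad \lambda=\big(\bar\lambda+\gamma(Gy-\psi)\big)^+, \tag{2}$$

where $\bar\lambda$ is a fixed shift. They solve (2) by a semismooth Newton method and control the growth of $\gamma$ by a model of the value functional. For obstacle problems, their infeasible variant shows iteration counts that grow only slowly under mesh refinement. Interior-point methods use the relation $\lambda(\psi-Gy)=1/\gamma$ instead. In both cases a step consists of solving

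$$(\mathcal J''+G^*BG)\,y=g \tag{3}$$

with a nonnegative multiplication operator $B$. The methods differ in how $B$ and $g$ are obtained from earlier steps.

This suggests asking for the best possible rule. Is there a choice of parameters, shifts, or pointwise weights which reaches $y_\gamma$, for all problems of the form (1), in a mesh-independent number of steps growing like $\log\gamma$? After discretization with $n$ unknowns, can some rule improve on the factor $\sqrt n$ of interior-point theory?

We show that neither is possible for deterministic methods which access the operator only through linear systems. The methods may otherwise perform arbitrary computations, and their iterates need not stay near any path. The results are as follows.

- With $n$ unknowns, a pointwise bound, and condition number $\kappa$, order $\min(\sqrt n,\sqrt\kappa)$ systems are needed to reduce the initial gap in the objective by a factor of $100$ (Theorem 5.1). Known methods match the bound up to a logarithmic factor. Linear programs with $p$ inequalities need order $\sqrt p$ systems (Corollary 5.2).
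- In $L^2(\Omega)$ the optimal uniform convergence factor per system is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Theorem 5.3). It is attained by an iteration that never changes its system matrix.
- For general $G$ with $\|G\|\le1$, approximating the path point $y_\gamma$ needs order $\sqrt\gamma$ systems. For (1) itself with a multiplier in $L^2(\Omega)$, the optimal worst-case error after $k$ systems is of order $1/k$ (Corollary 5.4).

Earlier lower bounds for path-following concern particular trajectories. Todd and Ye [15] treat long-step primal-dual methods. Deza, Nematollahi, and Terlaky [5] construct central paths that force nearly $\sqrt n$ iterations, and Allamigeon, Gaubert, and Vandame [1] cover the central paths of all self-concordant barriers. The growth of active set iterations under mesh refinement is studied in [14]. These results restrict the iterates, whereas ours restrict the access to the data, so neither kind implies the other.

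Information-based lower bounds go back to Nemirovsky and Yudin [12], and were extended to proximal steps by Woodworth and Srebro [17]. From these works we take the idea of a chain of directions that is revealed one link at a time. The classical quadratic chain is solved by a single linear system, however, and a proximal step for the objective corresponds only to a scalar weight. In our setting the constraint is completely known and the weight is arbitrary. We are not aware of an earlier lower bound of this kind. The new ingredient is a chain whose links are joined by the map $\zeta\mapsto|\zeta|$. Since this map is even, the Borsuk–Ulam theorem supplies a link that a given linear system cannot cross.

The bounds are worst-case statements about general operators. They do not apply to methods that inspect matrix entries, and they leave room for faster methods on special classes. For M-matrices, for example, order $n^{1/3}$ interior-point iterations suffice up to logarithms [16]. Randomized methods, such as those that sample leverage scores [10], are covered only by the function space result for inexact solves (Theorem 6.1). Randomized methods with exact solves remain open.

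Section 2 defines the class of methods and recalls the upper bounds. The hard operators are constructed in section 3, and the corresponding solutions are estimated in section 4. Section 5 contains the lower bounds for exact solves, and section 6 treats inexact solves and randomization.

## 2. Problem statement, black-box methods, and upper bounds

Let $H$ be $\mathbb R^n$ or $L^2(\Omega)$, with $\Omega$ a bounded domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm. The symbols $|z|$ and $z^\pm=\max(0,\pm z)$ are understood pointwise, and $a\otimes b$ is the operator $y\mapsto(b,y)a$.

For $\kappa>1$ let $\mathcal A_\kappa$ be the set of self-adjoint operators on $H$ with $\kappa^{-1/2}I\le A\le\kappa^{1/2}I$, and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Given $A\in\mathcal A_\kappa$ and $f\in H$, we study

$$\min J(u)=\tfrac12(Au,u)-(f,u)\ \text{ over } u\in H\quad\text{s.t. } u\ge0. \tag{P}$$

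This is a special case of (1). After scaling it is also the dual of the regularized problem behind (2). The unique solution $u^*$ and its multiplier $\lambda^*$ are characterized by

$$\lambda^*=Au^*-f,\qquad u^*\ge0,\quad\lambda^*\ge0,\quad(u^*,\lambda^*)=0. \tag{4}$$

We set $z^*=u^*-\lambda^*$, so that $\|z^*\|^2=\|u^*\|^2+\|\lambda^*\|^2$.

**DEFINITION 2.1.** *A query is a linear system*

$$K(A)U=g,\qquad K(A)=K_0+F_1\varphi_1(A)C_1+F_2\varphi_2(A)C_2, \tag{5}$$

*in a Hilbert space $Z$. Here $K_0:Z\to Z$, $F_j:H\to Z$, and $C_j:Z\to H$ are bounded linear operators, and the $\varphi_j$ are continuous real functions. The operator $K(A)$ must be invertible for every $A\in\mathcal A_\kappa$. The answer to the query is $U$.*

*A black-box method with $k$ queries is given $H$, $\kappa$, and $f$, but not $A$. It poses $k$ queries and returns some $\hat u\in H$. All data of each query, including $Z$, and the output $\hat u$ are arbitrary deterministic functions of the given data and the preceding answers.*

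The definition includes the usual steps.

- A product $\varphi(A)g$ is obtained from the triangular system $U_1=g$, $U_2-\varphi(A)U_1=0$.
- The system $(A+B)u=g$ is a query for every bounded monotone linear operator $B$, diagonal or not.
- The system $(\theta+(1-\theta)A)u=g$ is a query for every function $0\le\theta\le1$. With $S$ as in (6) below, its operator equals $\frac12(I-(1-2\theta)S)(I+A)$ and is therefore invertible. The characteristic function $\theta=\chi$ of an active set gives the primal-dual active set step [7]. The choice $\theta=B/(1+B)$ gives the Moreau–Yosida step for $B=\gamma\chi$ and the interior-point step for $B=\lambda/u$.
- If $G=\varphi(A)$ and $\mathcal J''=I$, then (3) is a query when written as $y+G^*\lambda=g$, $\lambda-BGy=0$.

Objective values, residuals, and the model functions of [8] are computed from such answers.

We shall work with the Cayley transform

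$$S=(I-A)(I+A)^{-1},\qquad A=(I-S)(I+S)^{-1}. \tag{6}$$

It maps $\mathcal A_\kappa$ bijectively onto the self-adjoint operators with $\|S\|\le\rho$. The following reformulation is classical. The associated fixed point iteration is the Peaceman–Rachford method [6, 11].

**LEMMA 2.2.** *The map $\Phi(z)=S(|z|+f)+f$ is a contraction with factor $\rho$. Its fixed point is $z^*$, and $u^*=(z^*)^+$.*

*Proof.* The first claim holds because $z\mapsto|z|$ is nonexpansive. The last three conditions in (4) say that $u=z^+$ and $\lambda=z^-$ for $z=u-\lambda$. After multiplication by $I+S$, the first condition becomes $u-\lambda=S(u+\lambda+f)+f$. □

**PROPOSITION 2.3.** (a) *There is a black-box method with $k$ queries for which $\|\hat u-u^*\|\le\rho^k\|z^*\|$.*

(b) *If $H=\mathbb R^n$, $\|f\|\le1$, and $0<\tau<1$, then $O(\min(\sqrt n,\sqrt\kappa)\log(2n\kappa/\tau))$ queries suffice to find $\hat u\ge0$ with $J(\hat u)-J(u^*)\le\tau$.*

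*Proof.* Evaluating $\Phi(z)=2(I+A)^{-1}(|z|+f)-|z|$ takes one query, so $\hat u=(\Phi^k(0))^+$ proves (a). Since $\|z^*\|\le2\|f\|/(1-\rho)$, this also gives the bound with $\sqrt\kappa$ in (b).

For the bound with $\sqrt n$, note that $\|u^*\|\le\sqrt\kappa$. Apply the short-step barrier method [13] on the box $[0,2\sqrt\kappa]^n$, starting at its center. For a convex quadratic objective it takes $O(\sqrt n\log(2n\kappa/\tau))$ steps. Each step needs one product with $A$ and one solve with $A$ plus a positive diagonal matrix. □

## 3. The resisting operator

We begin with an idealized example. Let $\zeta_0,\dots,\zeta_T$ be unit vectors with disjoint supports and $(\zeta_t,|\zeta_t|)=0$. Then the vectors $v_t=\zeta_t$ and $w_t=|\zeta_t|$ form an orthonormal family. Put $f=\zeta_0$ and

$$S_j=\rho\sum_{t=1}^j\big(v_t\otimes w_{t-1}+w_{t-1}\otimes v_t\big),\qquad 0\le j\le T. \tag{7}$$

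By Lemma 2.2, the solution belonging to $S_j$ is given by $z^*=\sum_{t=0}^j\rho^t\zeta_t$. The operator carries $|\zeta_{t-1}|$ to $\rho\zeta_t$, and the constraint carries $\zeta_t$ to $|\zeta_t|$.

We would like to choose each link after seeing the corresponding query, and orthogonally to everything the method has tested. A nonnegative vector cannot be orthogonal to a strictly positive one, so the links will be projected. This leads to the following procedure in $H=\mathbb R^n$, whose unit vectors are $e_1,\dots,e_n$.

Fix a method with $k$ queries and integers $T>k$ and $n>224T$. Append trivial queries ($K_0=I$, $F_j=0$, $g=0$) until there are $T$ of them. Throughout, $S_j$ is defined by (7), and $A_j$ is related to $S_j$ by (6).

**ALGORITHM R.**

(i) Set $f=\zeta_0=v_0=(e_1-e_2)/\sqrt2$, $w_0=|\zeta_0|$, $I_0=\{1,2\}$, $V_0=\operatorname{span}\{e_1,e_2\}$, and $t=1$.

(ii) Receive the $t$th query (5). Put $R=K(A_{t-1})^{-1}$, $L_{ij}=C_iRF_j$, and
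$$V_t'=V_{t-1}+\operatorname{span}\{C_iRg,\ L_{ij}w_{t-1}: i,j=1,2\}.$$
Let $P_t$ be the orthogonal projection onto $V_t'$, and let $Q_t=I-P_t$.

(iii) Choose a set $I_t$ of six indices not used before, by the rule in Lemma 4.1.

(iv) Choose a unit vector $\zeta_t$ supported in $I_t$ such that
$$(Q_t|\zeta_t|,Q_t\zeta_t)=0,\qquad (Q_t|\zeta_t|,L_{ij}Q_t\zeta_t)=0\quad(i,j=1,2). \tag{8}$$
Set $v_t=Q_t\zeta_t$ and $w_t=Q_t|\zeta_t|$.

(v) Answer $U_t=K(A_t)^{-1}g$, and set
$$V_t=V_t'+\operatorname{span}\{C_1U_t,\ C_2U_t,\ e_a: a\in I_t\}.$$
If $t<T$, increase $t$ by one and return to (ii).

Step (iv) is always possible. The five expressions in (8) are continuous odd functions of $\zeta_t$ on the unit sphere of $\mathbb R^6$. By the Borsuk–Ulam theorem they have a common zero.

**PROPOSITION 3.1.** *For any choice of the sets $I_t$ the following assertions hold.*

(a) *The vectors $v_0,w_0,\dots,v_T,w_T$ are pairwise orthogonal and have norm at most one. Moreover, $A_j\in\mathcal A_\kappa$ and $S_jf=0$ for all $j$.*

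(b) *If $1\le t\le j\le T$, then $U_t$ is the exact answer to the $t$th query for the operator $A_j$.*

*Proof.* The vectors $v_t,w_t$ belong to $V_t$ and are orthogonal to $V_{t-1}$. They are orthogonal to each other by (8). Hence the spaces
$$E_t=\operatorname{span}\{w_{t-1},v_t\}$$
are mutually orthogonal and orthogonal to $f$. The operator $S_j$ acts on each of $E_1,\dots,E_j$ with norm at most $\rho$ and vanishes on the complement of their sum. This proves (a). Applied inductively, it also shows that the inverses in Algorithm R exist.

The same block structure has the following consequence. For $t<j$ and any $\varphi$, the operator $\varphi(A_j)-\varphi(A_t)$ maps into $E_{t+1}\oplus\dots\oplus E_j$ and vanishes on the orthogonal complement of this space.

Now consider the $t$th query. From $K(A_t)U_t=g$ we obtain
$$C_iU_t=C_iRg-\sum_{l=1}^2L_{il}\big(\varphi_l(A_t)-\varphi_l(A_{t-1})\big)C_lU_t .$$
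Therefore
$$C_iU_t\in V_t'+\operatorname{span}\{L_{i1}v_t,L_{i2}v_t\},$$
and (8) gives $C_iU_t\perp w_t$. Since $C_iU_t\in V_t$, it is also orthogonal to $v_r$ and $w_r$ for $r>t$. Thus $C_iU_t\perp E_r$ for all $r>t$. It follows that $\varphi_i(A_j)C_iU_t=\varphi_i(A_t)C_iU_t$, and so $K(A_j)U_t=g$. □

In particular, the method receives the same answers, and returns the same output, for $A_k$ and for $A_T$.

## 4. Sparse links and the associated solutions

It remains to show that the projections do not destroy the chain. A residual in the fixed point equation may be amplified by $1/(1-\rho)$, which will be of order $T$. To allow $n$ of order $T^2$, we need the residual to be of second order in the size of the projections.

For $a\in I_t$ with $t\ge1$, put $p_a=P_te_a$. Define the matrix $N$ by $Ne_a=p_a$ for these indices and $Ne_a=0$ for all others. Then

$$v_t=(I-N)\zeta_t,\qquad w_t=(I-N)|\zeta_t|,\qquad 0\le t\le T. \tag{9}$$

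Let $\Pi$ be the coordinate projection onto $I_0\cup\dots\cup I_T$, and set

$$\varepsilon^2=224\,T/n<1 .$$

**LEMMA 4.1.** *The sets $I_t$ can be chosen, each from the information available at step $t$, so that*

$$\|N\|\le\varepsilon,\qquad\|\Pi N\|\le2\varepsilon^2. \tag{10}$$

*Proof.* We use the upper barrier of Batson, Spielman, and Srivastava [2] in the following form. Let $\Gamma$ be a symmetric $q\times q$ matrix with
$$\Gamma<\sigma I,\qquad\operatorname{tr}(\sigma I-\Gamma)^{-1}\le n/4. \tag{11}$$
Suppose that at least $n/2$ vectors $x_a\in\mathbb R^q$ are given, with $\sum_ax_a\otimes x_a\le I$. Then for some $a$, (11) also holds for $\Gamma+x_a\otimes x_a$ and $\sigma+4/n$.

To see this, put $W=((\sigma+4/n)I-\Gamma)^{-1}$ and $\Delta=\operatorname{tr}(\sigma I-\Gamma)^{-1}-\operatorname{tr}W$. Comparing eigenvalues gives $\Delta\ge(4/n)\operatorname{tr}W^2$. Hence
$$\sum_a\Big[\Delta^{-1}(W^2x_a,x_a)+(Wx_a,x_a)\Big]\le\frac n4+\frac n4,$$
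and for some $x=x_a$ the bracket is at most one. Then $(Wx,x)<1$, so $W^{-1}-x\otimes x$ is positive definite. By the Sherman–Morrison formula, the trace of its inverse is
$$\operatorname{tr}W+\frac{(W^2x,x)}{1-(Wx,x)}\le\operatorname{tr}W+\Delta\le\frac n4 .$$

We apply this with $q=22T$, starting from $\Gamma=0$ and $\sigma=4q/n$. The spaces $V_t'$ are nested, and their dimensions do not exceed $2+14T\le16T$. By extending an orthonormal basis as they grow, we identify them with subspaces of $\mathbb R^{16T}$. At step $t$ we assign to each unused index $a$ the vector
$$x_a=\frac1{\sqrt2}\Big(P_te_a,\ \varepsilon^{-1}\big((p_b,e_a)\big)_{b\in I_1\cup\dots\cup I_{t-1}}\Big)\in\mathbb R^{16T}\times\mathbb R^{6T}.$$
The indices $b$ are listed in the order of their selection, and the remaining entries are zero. We select six indices in succession by the rule above, adding $x_a\otimes x_a$ to $\Gamma$ each time. At least $n/2$ indices are always unused.

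After at most $6T$ selections we have
$$\|\Gamma\|\le4(q+6T)/n=\varepsilon^2/2. \tag{12}$$
The first diagonal block of $\Gamma$ is $\frac12\sum_bp_b\otimes p_b$. Thus the matrix formed by the columns $p_b$ selected so far has norm at most $\varepsilon$. This verifies the hypothesis on the $x_a$ at the next step, since
$$\sum_a\big(x_a,(\xi,\xi')\big)^2\le\|\xi\|^2+\varepsilon^{-2}\Big\|\sum_b\xi_b'p_b\Big\|^2\le\|\xi\|^2+\|\xi'\|^2 .$$
The induction therefore continues to $t=T$ and gives $\|N\|\le\varepsilon$.

The possibly nonzero entries of $\Pi N$ are $(e_a,p_b)$ with $a\in I_r$ and $b\in I_t$, $t\ge1$. There are three cases.

- If $r<t$, then $e_a\in V_t'$, and $(e_a,p_b)=(e_a,e_b)=0$.
- If $r=t$, then $(e_a,p_b)=(p_a,p_b)$. These entries form the block diagonal of $N^\top N$, which has norm at most $\varepsilon^2$.
- The entries with $r>t$ form a matrix whose rows are $\sqrt2\,\varepsilon$ times the second components of the selected $x_a$. By (12) its norm is at most $\varepsilon^2$.

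This proves the second estimate in (10). □

Let $u_j$ and $z_j$ denote $u^*$ and $z^*$ for the operator $A_j$. Put

$$\bar\zeta_j=\sum_{t=0}^j\rho^t\zeta_t,\qquad\beta^2=\sum_{t=0}^T\rho^{2t},\qquad\eta=\varepsilon+\frac{8\varepsilon^2}{1-\rho}.$$

**PROPOSITION 4.2.** *For $0\le j\le T$ we have $\|z_j-\bar\zeta_j\|\le\eta\beta$ and $\|u_j-\bar\zeta_j^+\|\le\eta\beta$.*

*Proof.* Write $\bar\zeta=\bar\zeta_j$, so that $\|\bar\zeta\|\le\beta$. The $\zeta_t$ have disjoint supports. Hence, by (9),
$$\bar v:=\sum_{t=0}^j\rho^tv_t=(I-N)\bar\zeta,\qquad\bar w:=\sum_{t=0}^j\rho^tw_t=(I-N)|\bar\zeta| .$$
Let $\Phi$ be the map of Lemma 2.2 for $S_j$, and let $h=|\bar v|-\bar w$. Proposition 3.1(a) gives
$$\Phi(\bar v)-\bar v=S_jh+\sum_{t=1}^j\rho^t\big(\|w_{t-1}\|^2-1\big)v_t . \tag{13}$$
Since $1-\|w_t\|^2=\|N|\zeta_t|\|^2\le\varepsilon^2$, the sum has norm at most $\varepsilon^2\beta$.

The projection $\Pi$ commutes with the absolute value, and $\Pi\bar\zeta=\bar\zeta$. By (10),
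$$\|\Pi h\|\le\|\Pi N\bar\zeta\|+\|\Pi N|\bar\zeta|\|\le4\varepsilon^2\beta,\qquad\|(I-\Pi)h\|\le\|N\bar\zeta\|+\|N|\bar\zeta|\|\le2\varepsilon\beta .$$

The second part is only of first order, but it is almost annihilated by $S_j$. Indeed, if $\Pi y=0$, then (9) gives $(v_t,y)=-(\zeta_t,N^\top y)$ and $(w_t,y)=-(|\zeta_t|,N^\top y)$. Each of the families $\{\zeta_t\}$ and $\{|\zeta_t|\}$ is orthonormal, so
$$\|S_jy\|^2\le\sum_t\big[(v_t,y)^2+(w_t,y)^2\big]\le2\varepsilon^2\|y\|^2 .$$

Inserting these estimates into (13) yields
$$\|\Phi(\bar v)-\bar v\|\le(1+4+2\sqrt2)\,\varepsilon^2\beta\le8\varepsilon^2\beta .$$
By Lemma 2.2, $\|z_j-\bar v\|\le8\varepsilon^2\beta/(1-\rho)$. Together with $\|\bar v-\bar\zeta\|\le\varepsilon\beta$ this proves the first claim. The second follows by taking positive parts. □

**COROLLARY 4.3.** *For $0\le j\le T$ we have $\|z_j\|\le(1+\eta)\beta$ and $\|u_j\|\le\big(\sqrt{(1+\varepsilon^2)/2}+\eta\big)\beta$. Moreover,*

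$$\|u_T-u_k\|\ge\Big(\sqrt{\tfrac12(1-\varepsilon^2)\big(\rho^{2k+2}-\rho^{2T+2}\big)}-2\eta\Big)\beta . \tag{14}$$

*Proof.* By (8), $(\zeta_t,|\zeta_t|)=(N\zeta_t,N|\zeta_t|)$, which has modulus at most $\varepsilon^2$. Hence $\|\zeta_t^+\|^2=\frac12(1+(\zeta_t,|\zeta_t|))$ lies between $\frac12(1-\varepsilon^2)$ and $\frac12(1+\varepsilon^2)$. Now use Proposition 4.2 and $\sum_{t=k+1}^T\rho^{2t}\ge(\rho^{2k+2}-\rho^{2T+2})\beta^2$. □

## 5. Lower bounds for exact solves

### 5.1. Finite dimensional problems

No attempt is made to optimize the constants.

**THEOREM 5.1.** *Let $H=\mathbb R^n$ and $f=(e_1-e_2)/\sqrt2$, and assume that*
$$n\ge10^7(k+1)^2,\qquad\kappa\ge64(k+1)^2 .$$
*For every black-box method with $k$ queries there is an $A\in\mathcal A_\kappa$ such that $\|\hat u-u^*\|\ge\frac14\|u^*\|$. If $\hat u\ge0$, then for the same $A$*
$$J(\hat u)-J(u^*)\ge\frac1{200}\ge\frac1{100}\big(J(0)-J(u^*)\big).$$

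*Proof.* Let $\ell=k+1$. We run Algorithm R with $T=5\ell$ in the subclass with condition number $(8\ell-1)^2\le\kappa$, that is, with $\rho=1-1/(4\ell)$. Then $\varepsilon^2\le1.12\cdot10^{-4}/\ell$ and $\eta\le0.015$. Further, $\rho^{2\ell}\ge9/16$ and $\rho^{2T+2}\le e^{-5/2}<0.0821$. Corollary 4.3 gives
$$\|u_T-u_k\|\ge0.45\,\beta,\qquad\|u_k\|,\ \|u_T\|\le0.73\,\beta .$$
By Proposition 3.1 the method returns the same $\hat u$ for $A_k$ and $A_T$. For one of these operators, therefore, $\|\hat u-u^*\|\ge0.225\,\beta\ge\frac14\|u^*\|$.

If $\hat u\ge0$, then (4) implies
$$J(\hat u)-J(u^*)\ge\frac12\,\frac{1-\rho}{1+\rho}\,\|\hat u-u^*\|^2\ge\frac{0.225^2}{2}\cdot\frac{1-\rho^{2T+2}}{(1+\rho)^2}\ge\frac1{200}.$$
Finally, $Af=f$ gives $J(0)-J(u^*)\le\frac12(A^{-1}f,f)=\frac12$. □

Together with Proposition 2.3(b), this determines the number of queries needed for any fixed accuracy $\tau<1/200$. For large $n$ and $\kappa$ it is of order $\min(\sqrt n,\sqrt\kappa)$, up to a factor $\log(2n\kappa)$.

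*Remark 5.1.* Suppose that each query carries $m$ right-hand sides, posed simultaneously. The conditions (8) do not involve $g$, so only the dimension count changes, to $\dim V_T\le16mT$. The proofs then apply with $\varepsilon^2=224mT/n$, and Theorem 5.1 holds for $n\ge10^7m(k+1)^2$.

We turn to linear programs

$$\max\ (c,x)\quad\text{s.t. } Mx\le b, \tag{15}$$

where $M$ has full column rank and the optimal value is finite and positive.

**COROLLARY 5.2.** *Consider a deterministic method for (15) which knows $b$ and $c$. Suppose that it accesses $M$ only through products with $M$ and $M^\top$ and through solves with $M^\top DM$, for symmetric positive definite matrices $D$ of its choice. Suppose also that it always finds a feasible point attaining at least $1-1/500$ times the optimal value. Then, for all sufficiently large $p$, it needs at least $c_0\sqrt p$ such operations on some program with at most $p$ inequalities. Here $c_0>0$ is an absolute constant.*

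*Proof.* Let $\tau=1/500$. Ben-Tal and Nemirovski [4] construct a linear map $\Lambda(y,s,\omega)$, with $y\in\mathbb R^n$ and $s\in\mathbb R$, that has the following properties:

- If $\|y\|\le s$, then $\Lambda(y,s,\omega)\ge0$ for some $\omega$.
- If $\Lambda(y,s,\omega)\ge0$, then $\|y\|\le(1+\tau)s$.
- Both $\Lambda$ and $\omega$ have $O(n\log(2/\tau))$ components.

We may assume that $\omega\mapsto\Lambda(0,0,\omega)$ is injective. For $A\in\mathcal A_\kappa$, and $f$ as in Theorem 5.1, consider
$$\max\ (f,u)\quad\text{s.t. } u\ge0,\quad\Lambda(A^{1/2}u,1,\omega)\ge0 .$$
This program has $O(n)$ inequalities, and its vectors $b,c$ do not depend on $A$. Its matrix has full column rank and contains $A^{1/2}$ once. A solve with $M^\top DM$ can be written as $D^{-1}r-Mx=0$, $M^\top r=g$. Thus every permitted operation is a query (5).

Let $s^*=\max\{(f,u):u\ge0,\ (Au,u)\le1\}$. By homogeneity $J(u^*)=-\frac12(s^*)^2$. The method finds $u\ge0$ with $(f,u)\ge(1-\tau)s^*$ and $(Au,u)\le(1+\tau)^2$. For $\hat u=(1+\tau)^{-2}(f,u)\,u$ we obtain
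$$J(\hat u)\le-\frac{(f,u)^2}{2(1+\tau)^2}\le(1-4\tau)J(u^*).$$
Since $4\tau<1/100$, Theorem 5.1 with $\kappa=n$ shows that the number $k$ of operations satisfies $10^7(k+1)^2>n$ in the worst case. □

### 5.2. Problems in function space

In $L^2(\Omega)$ the projections can be made arbitrarily small, and the factor $\rho$ of Proposition 2.3(a) is optimal.

**THEOREM 5.3.** *Let $H=L^2(\Omega)$, $\kappa>1$, and $k\ge0$. For every black-box method with $k$ queries there are $f\in H$ and $A\in\mathcal A_\kappa$, with $A-\kappa^{-1/2}I$ of finite rank, such that*
$$\|\hat u-u^*\|\ge\tfrac13\,\rho^{k+1}\|z^*\|>0 .$$

*Proof.* Partition $\Omega$ into $n$ sets of positive measure. Their normalized characteristic functions define an isometry $\iota:\mathbb R^n\to H$ that commutes with the absolute value. With data $(A',f')$ on $\mathbb R^n$ associate
$$A=\iota A'\iota^*+\kappa^{-1/2}(I-\iota\iota^*),\qquad f=\iota f' . \tag{16}$$
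By (4), the solution for $(A,f)$ is the image under $\iota$ of the solution for $(A',f')$. Moreover,
$$\varphi(A)=\iota\varphi(A')\iota^*+\varphi(\kappa^{-1/2})(I-\iota\iota^*),$$
so every query about $A$ is a query about $A'$. The given method thus induces a method on $\mathbb R^n$ with output $\iota^*\hat u$, whose error is no larger.

Apply Algorithm R to the induced method. For one of $A_k$ and $A_T$, the error is at least half the right-hand side of (14), while $\|z^*\|\le(1+\eta)\beta$. If first $T$ and then $n$ is taken large, the quotient of these bounds approaches $\rho^{k+1}/(2\sqrt2)$. This exceeds $\frac13\rho^{k+1}$. □

Consequently, the local superlinear convergence of semismooth Newton methods [7] has no counterpart that is global and uniform over the class. This remains so for finite rank perturbations of a multiple of the identity.

We now return to (1) and (2), with $X=L^2(\Omega)$, $\mathcal J(y)=\frac12\|y\|^2$, and $\|G\|\le1$. The method knows $\psi$, $\gamma$, and $\bar\lambda$. Its queries have the form (5) with $G$ or $G^*$ in place of each $\varphi_j(A)$, and they must be invertible whenever $\|G\|\le1$. Its output is denoted by $\hat y$.

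**COROLLARY 5.4.** *Let a deterministic method of this kind with $k$ queries be given.*

(a) *For every $\gamma>0$ and $\bar\lambda\in L^2(\Omega)$ there are $\psi$ and an operator $G$ of finite rank such that*
$$\|\hat y-y_\gamma\|\ge\frac15\left(\frac{\sqrt{1+\gamma}-1}{\sqrt{1+\gamma}+1}\right)^{k+1}\|y_\gamma\|>0 .$$

(b) *There are $\psi$ and $G$ for which the solution $y^*$ of (1) has a unique multiplier $\lambda\in L^2(\Omega)$ and*
$$\|\hat y-y^*\|\ge\frac{\|\lambda\|}{12(k+1)}>0 .$$

*Proof.* We take $G=\varphi(A)$ with $A$ as in (16). The queries are then of the form (5), and the method cannot distinguish $A_k$ from $A_T$. We first estimate $y_j=\varphi(A_j)u_j$ for a general continuous $\varphi$.

For fixed $T$ and $n\to\infty$, the norms of $v_t$ and $w_t$ tend to one. By (9) and Proposition 4.2,
$$u_j=\frac12\Big(v_0+\sum_{t=1}^j\rho^{t-1}(w_{t-1}+\rho v_t)+\rho^jw_j\Big)+o(1).$$
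The operator $A_j$ fixes $v_0$ and $w_j$. On $E_t$, $t\le j$, it has eigenvectors $(w_{t-1}\pm v_t)/\sqrt2+o(1)$ with eigenvalues $\kappa^{\mp1/2}+o(1)$. Put
$$d_\varphi=\frac{(1+\rho)^2\varphi(\kappa^{-1/2})^2+(1-\rho)^2\varphi(\kappa^{1/2})^2}{2(1-\rho^2)} .$$
Summing over the orthogonal components, and using only $E_{k+2},\dots,E_T$ for the difference, we find
$$\begin{aligned}\|y_j\|^2&\le\tfrac14\big(2\varphi(1)^2+d_\varphi\big)+o(1),\\ \|y_T-y_k\|^2&\ge\tfrac14d_\varphi\big(\rho^{2k+2}-\rho^{2T}\big)+o(1).\end{aligned} \tag{17}$$

(a) Choose $\kappa=1+\gamma$, $\varphi(a)=((\sqrt\kappa\,a-1)/\gamma)^{1/2}$, and $\psi=\bar\lambda/\gamma-f$. Then $\|G\|\le1$, the rank of $G$ is finite, and $G^2+\gamma^{-1}I=\sqrt\kappa A/\gamma$. Comparing (2) with (4) gives $\lambda_\gamma=\gamma u^*/\sqrt\kappa$ and $y_\gamma=-G\lambda_\gamma$.

Here $d_\varphi=1/(2\sqrt\kappa)$ and $\varphi(1)^2=1/(\sqrt\kappa+1)\le2d_\varphi$. By (17), the relative error for one of the two operators is bounded below by a quantity which approaches $\rho^{k+1}/(2\sqrt5)$ for large $T$ and $n$. This exceeds $\frac15\rho^{k+1}$.

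(b) Choose $\kappa$ so that $\rho=1-1/(2k+2)$, and let $\varphi(a)=(a/\sqrt\kappa)^{1/2}$ and $\psi=-f$. Then $G$ is invertible with $\|G\|\le1$, and (4) gives $\lambda=\sqrt\kappa\,u^*$ and $y^*=-G\lambda$.

Now $d_\varphi=(1-\rho)/(1+\rho)$ and $\|u_j\|^2\le1/(2-2\rho^2)+o(1)$. By (17), for one of the two operators the quotient $\|\hat y-y^*\|/\|\lambda\|$ is bounded below by a quantity which approaches
$$\frac{\sqrt2}{4}(1-\rho)\rho^{k+1}\ge\frac{\sqrt2}{16(k+1)}>\frac1{12(k+1)} .\qquad\square$$

The convergence factor in (a) is attained by applying Proposition 2.3(a) to the dual problem. The order in (b) is attained by the accelerated dual gradient method [3], whose error after $k$ steps is at most $2\|\lambda\|/(k+1)$. On the whole class (1), therefore, no deterministic black-box strategy for updating $\gamma$ has a better worst-case order than that method.

*Remark 5.2.* With $G$ from part (a) and $\alpha=1/\gamma$, the instances of Theorem 5.3 are, up to scaling, control constrained problems
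$$\min\tfrac12\|Gu-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t. }u\ge0,$$
where $y_d$ is a known multiple of $f$. For general compact control-to-state maps of norm at most one, order $\alpha^{-1/2}$ solves are thus needed in the worst case as $\alpha\to0$.

## 6. Inexact solves and randomization

Algorithm R adapts the operator to a deterministic method. If the answers are not required to be exact, the idealized chain of section 3 can instead be drawn at random in advance, as is done for gradient and proximal steps in [17].

Let $H=L^2(\Omega)$. The method may now use random choices. It works in $k$ rounds and poses at most $m$ simultaneous queries in each round. A query is either a product $Ag$ or a system $(A+B)u=g$, with $B$ bounded, linear, and monotone. An answer is called *$\delta$-accurate* if it is exact for some bounded operator $A'$, which may depend on the query, with $\|A'-A\|\le\delta$.

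**THEOREM 6.1.** *Let $\kappa>1$, $\delta>0$, and $k,m\in\mathbb N$. For every such method there are $A\in\mathcal A_\kappa$, $f\in H$, and a rule for giving $\delta$-accurate answers such that, with probability at least $3/4$,*
$$\|\hat u-u^*\|\ge\tfrac12\,\rho^{k+1}\|z^*\|>0 .$$

*Proof.* Fix $T$ with $\rho^{2T+2}\le\frac13\rho^{2k+2}$, and let $d$ be a large integer. Reserve two cells in $\Omega$ for $f=\zeta_0$. For each $t=1,\dots,T$ reserve $d$ blocks, each consisting of $d$ pairs of cells. All cells are disjoint and have positive measure.

Independently for each $t$, draw one of its blocks uniformly, together with independent uniform signs $\xi_1,\dots,\xi_d$. Set
$$\zeta_t=(2d)^{-1/2}\sum_{i=1}^d\xi_i(e_i-e_i'),$$
where $e_i,e_i'$ are the normalized characteristic functions of the $i$th pair in that block. Define $S_j$ by (7) with $v_t=\zeta_t$ and $w_t=|\zeta_t|$, and let $A=A_T$. Then $z^*=\sum_{t=0}^T\rho^t\zeta_t$.

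Consider first the run in which round $t$ is answered exactly for $A_t$. The queries of round $t$ are then independent of $\zeta_t,\dots,\zeta_T$. Let $\Pi_t$ be the orthogonal projection onto the span of $w_t$ and of all $v_r,w_r$ with $r>t$. Since the blocks are drawn uniformly, every $y$ determined before the answers of round $t$ satisfies, conditionally on the past,
$$\mathbb E\|\Pi_ty\|^2\le2\|y\|^2/d . \tag{18}$$

For a system posed in round $t$, let $R=(A_{t-1}+B)^{-1}$, so that $\|R\|\le\sqrt\kappa$. The vector $w_t$ depends on the block but not on the signs. Averaging over the signs gives $\mathbb E(w_t,Rv_t)^2\le\kappa/d$. Averaging also over the later blocks, we obtain
$$\mathbb E\|\Pi_tRv_t\|^2\le3\kappa/d . \tag{19}$$
The answer satisfies $u=Rg-R(A_t-A_{t-1})u$. Hence $\|Rg\|\le(1+\kappa)\|u\|$ and, for $g\ne0$,
$$\frac{\|\Pi_tu\|}{\|u\|}\le(1+\kappa)\frac{\|\Pi_tRg\|}{\|Rg\|}+\sqrt\kappa\,\big(\|\Pi_tRw_{t-1}\|+\|\Pi_tRv_t\|\big).$$
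For a product we set $u=g$ and use (18) directly.

We have $\|(A-A_t)u\|\le\sqrt\kappa\,\|\Pi_tu\|$. By (18), (19), and Markov's inequality, with probability tending to one as $d\to\infty$, all of the at most $km$ queries satisfy $\|(A-A_t)u\|\le\delta\|u\|$. In that event every answer is $\delta$-accurate, as is seen from
$$A'=A+\|u\|^{-2}\,\big((A_t-A)u\big)\otimes u .$$
The answering rule is now to use $A_t$ whenever this is $\delta$-accurate, and $A$ otherwise. With probability tending to one it reproduces the run just considered.

In that run $\hat u$ is independent of $\zeta_{k+1},\dots,\zeta_T$. Write $u^*=u_k+r$, with $u_k=\sum_{t\le k}\rho^t\zeta_t^+$ and $r=\sum_{t>k}\rho^t\zeta_t^+$. As in (18), with probability tending to one,
$$|(\hat u-u_k,r)|\le\tfrac12\|\hat u-u_k\|\,\|r\| .$$
By the choice of $T$ this implies
$$\|\hat u-u^*\|^2\ge\tfrac34\|r\|^2\ge\tfrac14\rho^{2k+2}\|z^*\|^2 .$$
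For large $d$ both events together have probability at least $3/4$. Averaging over the finitely many possible chains yields one fixed operator with the asserted property. □
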